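# The Cost of Dimension Reduction in Anchor Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The anchor HMM learner of Stratos, Collins and Hsu (2016) compresses each word's context counts to $m$ numbers, where $m$ is the number of tags. We determine how far this step can be improved. We consider fixed linear projections of the $\alpha$-th powers of a word's next-word frequencies, where $0\le\alpha\le1$ and $\alpha=0$ means the logarithm. The loss of a projection is the asymptotic factor by which it inflates the data needed to infer a word's tag distribution, when the rest of the model is known.

Suppose the transition probabilities, divided by the tag marginals, lie within a factor $\kappa$ of each other. Then $m$ dimensions achieve loss $(1+\kappa^\alpha)^2/(4\kappa^\alpha)$, and as $m\to\infty$, projections with $o(m^2)$ dimensions do no better in the worst case. In this sense canonical correlation analysis is the optimal projection of raw counts, and the logarithm is the only lossless power.

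For $\alpha\ge1/2$ we prove two further results. If words have at most $k\ge2$ tags, any fixed loss above 1 requires $\Theta(m^k\log^{k-1}\kappa)$ dimensions in the worst case, for fixed $k$ and large $m$ and $\kappa$. Without a bound on $k$, there are $n$-word models with $O(\log n)$ tags in which every $d$-dimensional projection has loss $\Omega(n/d)$.

## 1 Introduction

An anchor hidden Markov model (A-HMM) is an HMM in which every tag emits some word that no other tag emits. Stratos et al. (2016) learn these models by representing each word as a vector of context statistics. The anchors are the vertices of the convex hull of these vectors, and a word's position in the hull gives its distribution over tags.

The vectors are first reduced to $m$ dimensions. With exact statistics, any projection that preserves rank gives the same answer. With finite data the choice matters. Stratos et al. report English tagging accuracies of 48.2 for a random projection, 53.4 for the best-fit subspace, and 57.0 for canonical correlation analysis (CCA). A construction based on square roots of counts reaches 66.1, although they justify it only for unambiguous words. Could a better projection recover the information that these discard, and how many dimensions would it need?

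We answer these questions in terms of Fisher information. Let $\kappa$ be the contrast of the transition matrix (Definition 3.2), and let $K(t)=(1+t)^2/(4t)$.

First, we find the exact worst-case loss at low dimension, for fixed $\kappa$ and $m\to\infty$. It is $K(\kappa)$ for raw counts, $K(\sqrt\kappa)$ for square roots, and 1 for logarithms. CCA attains the first value with $m$ dimensions. No projection with $o(m^2)$ dimensions improves on these values, even if it is chosen with full knowledge of the model and every word has at most two tags.

Second, we find the dimension needed to remove the loss. For raw counts or square roots, with a fixed bound $k\ge2$ on the tags per word, it is $\Theta(m^k\log^{k-1}\kappa)$ for large $m$ and $\kappa$. For unambiguous words, $m$ dimensions suffice.

Third, we show that dimension reduction can fail entirely when ambiguity is unrestricted. There are models with $n$ words and $O(\log n)$ tags in which any projection of raw counts or square roots with bounded loss needs $\Omega(n)$ dimensions.

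All of these results concern next-word contexts and the asymptotic efficiency of inference about a single word. They are not statements about tagging accuracy on natural text, and we report no experiments.

Section 2 fixes notation. Section 3 defines the problem and states the theorems. Section 4 constructs efficient embeddings, and Section 5 proves the lower bounds. Section 6 discusses earlier work.

## 2 Notation

We write $[n]=\{1,\dots,n\}$, $e_i$ for a standard basis vector, and $\mathbf 1_S$ for the indicator of a set $S$. Products, quotients and powers of vectors are entrywise, and norms are Euclidean. For a subspace $F$, let $wF=\{w\phi:\phi\in F\}$, and let $P_F$ be the orthogonal projection onto $F$. For $y\ne0$, let $\cos(y,F)=\|P_Fy\|/\|y\|$.

If $\{\Xi_z\}_{z\in\mathcal Z}$ are orthonormal and $\dim F\le d$, then $\sum_z\|P_F\Xi_z\|^2\le\operatorname{tr}P_F\le d$. Hence

$$\min_{z\in\mathcal Z}\|P_F\Xi_z\|\le\sqrt{d/|\mathcal Z|}.\tag{1}$$

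## 3 Anchor HMMs and Their Embeddings

### 3.1 The Model

**Definition 3.1.** An *A-HMM* with $n$ words and $m$ tags consists of an initial distribution $\pi$, an invertible column-stochastic transition matrix $T\in\mathbb R^{m\times m}$, and a column-stochastic emission matrix $O\in\mathbb R^{n\times m}$ with no zero row. Each tag $h$ has an *anchor*: a word whose row of $O$ is nonzero only in column $h$.

Fix any sentence length $N\ge2$, and choose one of the first $N-1$ positions uniformly. Let $\bar\pi$ be the distribution of the tag at that position. We assume $\bar\pi>0$. The word at that position has distribution $u=O\bar\pi$. Given that the word is $x$, its tag and the next word have distributions

$$\theta^x_h=O_{x,h}\bar\pi_h/u_x,\qquad p^x=OT\theta^x.$$

**Definition 3.2.** The *ambiguity* of an A-HMM is the largest number of nonzero entries in a row of $O$. Its *contrast* is the ratio of the largest to the smallest of the numbers $T_{h',h}/\bar\pi_{h'}$.

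Models of ambiguity 1 are *Brown models* (Brown et al., 1992). We consider only models of finite contrast, so every $p^x$ is positive.

### 3.2 Embeddings

Suppose we observe $M$ independent draws from $p^x$. Let $\hat p$ be their empirical distribution, with add-one smoothing so that logarithms are defined. Put $\psi_\alpha(t)=t^\alpha/\alpha$ for $0<\alpha\le1$, and $\psi_0(t)=\log t$.

**Definition 3.3.** The *embedding* with power $\alpha$ and projection $\Pi\in\mathbb R^{n\times d}$ represents $x$ by $\hat\Omega_x=\Pi^\top\psi_\alpha(\hat p)$.

The matrix $\Pi$ is shared by all words. It may depend arbitrarily on the true model, but not on the $M$ draws.

Take the projections of Stratos et al. (2016, Figure 3) at their population values. Their **random**, **best-fit** and **cca** constructions are then embeddings with $\alpha=1$ and $d=m$. Their **brown** construction is an embedding with $\alpha=1/2$ and $d=m$, followed by normalization to unit length.

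### 3.3 The Loss of an Embedding

We ask how well $\hat\Omega_x$ locates $\theta^x$ when the next-word distributions of the tags, which are the columns of $OT$, are known. Write $p=p^x$. A *direction* is a nonzero $v\in\mathbb R^m$ whose entries sum to zero. Moving $\theta^x$ along $v$ moves $p$ along $\dot p=OTv\ne0$. Define

$$I(x,v)=\sum_c\frac{\dot p_c^2}{p_c},\qquad J(x,v)=\sup_{f\in p^{\alpha-1}\operatorname{range}(\Pi)}\frac{\langle\dot p,f\rangle^2}{\operatorname{Var}_p(f)},\tag{2}$$

with $0/0=0$. For any vector $y$ whose entries sum to zero, Cauchy–Schwarz gives

$$|\langle y,f\rangle|\le\|y/\sqrt p\|\,\sqrt{\operatorname{Var}_p(f)}.\tag{3}$$

In particular, $J\le I$.

**Definition 3.4.** The *loss* of an embedding is $\sup_{x,v}I(x,v)/J(x,v)$.

Here $I$ is the Fisher information per draw. The following standard calculation shows that $J$ is the information left after compression. It includes an arbitrarily small amount of noise, because one real number of unlimited precision could encode all the counts. Let $\Phi$ be the standard normal distribution function.

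**Proposition 3.1.** *Consider testing $p$ against $p+\dot p/\sqrt M$ from $M$ draws.*

*(a) Given all counts, the least possible sum of the two error probabilities tends to $2\Phi(-\sqrt I/2)$.*

*(b) Given only $\hat\Omega_x$ plus independent Gaussian noise of variance $\tau^2/M$ per coordinate, it tends to $2\Phi(-\sqrt{J_\tau}/2)$, where $J_\tau\uparrow J$ as $\tau\downarrow0$.*

*Proof.* Part (a) is local asymptotic normality of the multinomial (van der Vaart, 1998, Chapter 7).

For (b), let $A=\operatorname{diag}(p^{\alpha-1})\Pi$ and $\Sigma=A^\top(\operatorname{diag}(p)-pp^\top)A$. By the central limit theorem and the delta method, $\sqrt M(\hat\Omega_x-\Pi^\top\psi_\alpha(p))$ converges weakly to $\mathcal N(0,\Sigma)$ under the first hypothesis and to $\mathcal N(A^\top\dot p,\Sigma)$ under the second. After the noise is added, the densities converge pointwise, so the laws converge in total variation. The squared Mahalanobis distance between the two limits is

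$$J_\tau=\sup_{b\ne0}\frac{\langle\dot p,Ab\rangle^2}{\operatorname{Var}_p(Ab)+\tau^2\|b\|^2},$$

which increases to $J$. ∎

Both $I$ and $J$ scale quadratically with $v$. A loss of $L$ therefore means that detecting some small change in a word's tag distribution takes $L$ times as many occurrences from the embedding as from the counts.

### 3.4 Main Results

Consider the A-HMMs with $m$ tags, ambiguity at most $k$, contrast at most $\kappa$, and any number of words. Let $D_\alpha(m,k,\kappa,L)$ be the least $d$ such that each of them has a $d$-dimensional embedding with power $\alpha$ and loss at most $L$.

**Theorem 3.1.** *Let $0\le\alpha\le1$ and $\kappa>1$.*

*(a) In every A-HMM of contrast at most $\kappa$, the $m$-dimensional projection $\Pi=\operatorname{diag}(u)^{-\alpha}O$ has loss at most $K(\kappa^\alpha)$. For $\alpha=1$ it has the same range as the CCA projection.*

*(b) If $1\le L<K(\kappa^\alpha)$, there is $c=c(\alpha,\kappa,L)>0$ such that $D_\alpha(m,2,\kappa,L)\ge cm^2$ for all sufficiently large $m$.*

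**Theorem 3.2.** *Fix $k\ge2$ and $L>1$. There are positive constants $c,C,m_0,\kappa_0$, depending only on $k$ and $L$, such that for all $m\ge m_0$, $\kappa\ge\kappa_0$ and $1/2\le\alpha\le1$,*

$$c\,m^k(\log\kappa)^{k-1}\le D_\alpha(m,k,\kappa,L)\le C\,m^k(\log\kappa)^{k-1}.$$

*The upper bound holds for all $0\le\alpha\le1$.*

**Theorem 3.3.** *For every $k\ge2$ there is an A-HMM with $m=4k$ tags, $n=3\cdot2^k+4k$ words, and contrast at most $n^2(\log_2n)^3$, in which every $d$-dimensional embedding with $1/2\le\alpha\le1$ has loss at least $n/(45d)$.*

## 4 Construction of Efficient Embeddings

The ideal test function in (2) is $\dot p/p$. The next lemma, a form of the Kantorovich inequality, bounds the cost of weighting it incorrectly.

**Lemma 4.1.** *Suppose $p^{\alpha-1}\operatorname{range}(\Pi)$ contains $f=\lambda\dot p/p$, where $a\le\lambda_c\le ta$ for all $c$ and some $a>0$. Then $I/J\le K(t)$.*

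*Proof.* Let $\mathbf E$ denote expectation under the probability vector $\dot p^2/(pI)$. Then $\langle\dot p,f\rangle=I\,\mathbf E\lambda$ and $\operatorname{Var}_p(f)\le I\,\mathbf E\lambda^2$. Since $(\lambda-a)(ta-\lambda)\ge0$,

$$\mathbf E\lambda^2\le(1+t)a\,\mathbf E\lambda-ta^2\le K(t)(\mathbf E\lambda)^2.$$

The second inequality holds because its two sides differ by $(\sqrt{K(t)}\,\mathbf E\lambda-a\sqrt t)^2$. ∎

### 4.1 Embeddings with $m$ Dimensions

*Proof of Theorem 3.1(a).* The range of $\Pi$ contains $\Pi Tv=u^{-\alpha}\dot p$. So Lemma 4.1 applies with $\lambda=(p/u)^\alpha$. Moreover,

$$\frac{p_c}{u_c}=\sum_{h',h}\theta^c_{h'}\,\frac{T_{h',h}}{\bar\pi_{h'}}\,\theta^x_h$$

is an average of numbers that lie within a factor $\kappa$ of each other. We may therefore take $t=\kappa^\alpha$.

The bigram matrix is $\mathcal B=O\operatorname{diag}(\bar\pi)T^\top O^\top$. The CCA projection is $\operatorname{diag}(u)^{-1/2}V$, where the columns of $V$ span the row space of $\operatorname{diag}(u)^{-1/2}\mathcal B\operatorname{diag}(u)^{-1/2}$. That row space is $u^{-1/2}\operatorname{range}(O)$. So the CCA projection has range $u^{-1}\operatorname{range}(O)$. ∎

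### 4.2 Embeddings with More Dimensions

To reduce the loss, we group context words that have similar tag distributions and give each group its own coordinates.

*Proof of the upper bound in Theorem 3.2.* Let $\epsilon=\min\{1,\sqrt{L-1}\}$ and $\ell=\lceil\log_{1+\epsilon}(k\kappa/\epsilon)\rceil$. For each word $c$, put

$$b^c=\theta^c/\max_h\theta^c_h,\qquad \nu_c=u_c\max_h\theta^c_h.$$

Round each nonzero entry of $b^c$ up to the nearest member of $\{(1+\epsilon)^{-j}:0\le j\le\ell\}$, and call the result $\hat b^c$. A *cell* is the set of words with a given rounded vector. A rounded vector has at most $k$ nonzero entries, one of which is 1. So there are at most $km^k(\ell+1)^{k-1}$ cells.

For each cell and each tag $h$ in its support, give $\Pi$ a column equal to $\nu_c^{-\alpha}O_{c,h}$ on the cell and zero elsewhere. This uses at most $k^2m^k(\ell+1)^{k-1}$ columns.

Fix $x$ and $v$, and let $w=(T\theta^x)/\bar\pi$. The entries of $w$ lie within a factor $\kappa$ of each other, and $p_c=\nu_c\langle b^c,w\rangle$. On the support of $b^c$ we have $b^c\le\hat b^c\le(1+\epsilon)b^c+\epsilon/(k\kappa)$. Since $\langle b^c,w\rangle\ge\min_hw_h$, it follows that

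$$\langle b^c,w\rangle\le\langle\hat b^c,w\rangle\le(1+2\epsilon)\langle b^c,w\rangle.$$

The number $\langle\hat b^c,w\rangle$ is constant on each cell. Hence the vector with entries $(\nu_c\langle\hat b^c,w\rangle)^{-\alpha}\dot p_c$ lies in the range of $\Pi$. Lemma 4.1 gives $I/J\le K(1+2\epsilon)\le1+\epsilon^2\le L$. ∎

### 4.3 Frequent Anchors and Brown Models

A large loss can be forced only when some tag rarely emits its anchors.

**Proposition 4.1.** *Suppose every tag emits its anchors with total probability at least $\rho$. Then for each $\alpha\in[0,1]$, some $m$-dimensional embedding has loss at most $1/\rho$. In a Brown model, CCA has loss 1.*

*Proof.* Let $q=T\theta^x$ and $g=Tv$. Cauchy–Schwarz gives $\dot p_c^2/p_c\le\sum_hO_{c,h}g_h^2/q_h$, so $I\le\sum_hg_h^2/q_h$.

Set $\Pi_{c,h}=O_{c,h}^{1-\alpha}$ if $c$ is an anchor of $h$, and zero otherwise. In (2) we may take $f$ equal to $g_h/q_h$ on the anchors of $h$ and zero on ambiguous words. Then

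$$\langle\dot p,f\rangle=\sum_cp_cf_c^2\ge\rho\sum_hg_h^2/q_h,$$

so $J\ge\rho I$. In a Brown model we have $\rho=1$, and for $\alpha=1$ this $\Pi$ has range $u^{-1}\operatorname{range}(O)$. ∎

The other two linear constructions have unbounded loss even on Brown models.

**Proposition 4.2.** *Fix $\kappa>1$. For arbitrarily large $n$, there are two-tag Brown models of contrast $\kappa$ in which **best-fit** has loss $\Omega(\sqrt n)$. There are also such models in which **random** has loss at least $(n-1)/(20\kappa)$ with probability at least $0.9$.*

*Proof.* Take $\pi$ uniform and $T$ symmetric, with diagonal entries $\kappa/(1+\kappa)$. With $q$ and $g$ as above, $I=\sum_hg_h^2/q_h$.

For **best-fit**, let each tag emit one word with probability $1/r$ and $r^2-r$ words with probability $1/r^2$ each, where $r\ge8$. The best-fit subspace is $\operatorname{range}(O)$, so $f=Oa$ for some $a\in\mathbb R^2$. For each tag, $\sum_cO_{c,h}^2$ has the same value, which is at most $2/r^2$, and $\sum_cO_{c,h}^3\ge1/r^3$. Therefore

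$$\langle\dot p,f\rangle^2\le\frac{4I}{r^4}\sum_hq_ha_h^2,\qquad\operatorname{Var}_p(f)\ge\Big(\frac1{r^3}-\frac4{r^4}\Big)\sum_hq_ha_h^2.$$

This gives $I/J\ge r/8$, while $n\le2r^2$.

For **random**, let each tag emit $n/2$ words uniformly, and fix $x$ and $v$. After centering, the two Gaussian columns of $\Pi$ span a uniformly random plane $F$ orthogonal to $\mathbf 1$. Since $\max p/\min p\le\kappa$, we have $J/I\le\kappa\cos^2(\dot p,F)$. The right side has mean $2\kappa/(n-1)$, and Markov's inequality finishes the proof. ∎

## 5 Lower Bounds

Each lower bound constructs many words whose ideal test functions have mutually orthogonal components. By (1), a small subspace misses one of these components. We first reduce the construction of an A-HMM to a question about angles.

### 5.1 From Templates to A-HMMs

**Definition 5.1.** A *template* of size $r$ and ambiguity $k$ consists of:

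- a positive doubly stochastic matrix $T_0\in\mathbb R^{r\times r}$;
- a finite set $\mathcal C$ and a column-stochastic matrix $O_0\in\mathbb R^{\mathcal C\times r}$ with between 1 and $k$ nonzero entries per row;
- nonzero, nonnegative vectors $g_1,\dots,g_r\in\mathbb R^r$;
- a finite set $\mathcal Z$ of *tasks*, where task $z$ has a probability vector $\theta_z\in\mathbb R^r$ with at most $k$ nonzero entries, and a *marked* index $i_z$ in its support.

Put $p_z=O_0T_0\theta_z$ and $y_z=O_0g_{i_z}$, and define

$$\gamma_\alpha(d)=\sup_{\dim F\le d}\ \min_{z\in\mathcal Z}\ \cos\big(y_z/\sqrt{p_z},\ p_z^{\alpha-1/2}F\big).$$

**Lemma 5.1.** *Suppose $\max T_0/\min T_0<\kappa$. Let $m\ge2r$ and $\epsilon>0$. There is an A-HMM with $m$ tags, $2|\mathcal C|+|\mathcal Z|+m$ words, ambiguity at most $k$ and contrast at most $\kappa$, in which every embedding with power $\alpha\in[0,1]$ and dimension $d$ has loss at least $(\gamma_\alpha(d)+\epsilon)^{-2}$.*

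*Proof.* Use *paired* tags $(i,\sigma)$, with $i\in[r]$ and $\sigma=\pm1$, together with $m-2r$ *spare* tags. Let $\pi$ be uniform.

**Transitions.** Define

$$T^\delta_{(j,\sigma),(i,+)}=\frac rmT_0(j,i),\qquad T^\delta_{(j,\sigma),(i,-)}=\frac rmT_0(j,i)+\delta\sigma g_i(j),$$

and let every entry in a spare row or column be $1/m$. The columns sum to 1. At $\delta=0$ the matrix is doubly stochastic, so $\bar\pi$ is uniform and the contrast is $\max T_0/\min T_0$. By continuity, we can fix $\delta>0$ for which $T^\delta$ is positive and has contrast below $\kappa$.

Let $T^*$ be the identity matrix with each column $(i,+)$ replaced by $(e_{(i,+)}+e_{(i,-)})/2$. Put $T=(1-\eta)T^\delta+\eta T^*$. Its determinant is a polynomial in $\eta$ that is nonzero at $\eta=1$. So for all small $\eta>0$, the matrix $T$ is invertible and has contrast below $\kappa$.

**Emissions.** There are three kinds of words.

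- For $c\in\mathcal C$, the *main* word $(c,\sigma)$ is emitted by tag $(j,\sigma)$ with probability $(1-\eta)O_0(c,j)$.
- For $z\in\mathcal Z$, the word $x_z$ is emitted by tag $(i,+)$ with probability $\eta\,\theta_z(i)\min_h\bar\pi_h/(2|\mathcal Z|\bar\pi_{(i,+)})$.
- Each tag gives its remaining probability, which is at least $\eta/2$, to a private anchor.

This defines an A-HMM of ambiguity at most $k$. The tag distribution of $x_z$ is $\theta_z$, placed on the $+$ tags.

**Loss.** Consider the word $x_z$ and the direction $v=e_{(i_z,-)}-e_{(i_z,+)}$. The $+$ columns of $T$ do not depend on the sign of the next tag. Hence $p(c,+)=p(c,-)$. Call this value $\tilde p(c)$. As $\eta\to0$, we have $\tilde p\to(r/m)p_z$.

Let $\dot p^0(c,\sigma)=\delta\sigma y_z(c)$ on main words, and let $\dot p^0$ be zero elsewhere. We claim that

$$\|(\dot p-\dot p^0)/\sqrt p\|\to0.\tag{4}$$

On main words and anchors of spare tags, $p$ is bounded away from zero and $\dot p-\dot p^0\to0$. The remaining words have total probability at most $\eta$ under $p$, and they satisfy $|\dot p|\le p/\min T$. This proves (4). It follows that $\sqrt I$ and $\|\dot p^0/\sqrt p\|$ have the same positive limit.

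For $\phi\in\operatorname{range}(\Pi)$, let $\phi^\circ(c)=(\phi(c,+)-\phi(c,-))/2$. These vectors form a subspace $F\subseteq\mathbb R^{\mathcal C}$ of dimension at most $d$, which does not depend on $z$. For $f=p^{\alpha-1}\phi$,

$$\langle\dot p^0,f\rangle=2\delta\big\langle y_z/\sqrt{\tilde p},\ \tilde p^{\alpha-1/2}\phi^\circ\big\rangle,\qquad\operatorname{Var}_p(f)\ge2\|\tilde p^{\alpha-1/2}\phi^\circ\|^2.$$

The inequality keeps only the variance within each pair $(c,\pm)$. Also $\|\dot p^0/\sqrt p\|=\sqrt2\,\delta\|y_z/\sqrt{\tilde p}\|$. Applying (3) to $\dot p-\dot p^0$ and using (4), we get

$$\sqrt{J/I}\le\cos\big(y_z/\sqrt{\tilde p},\ \tilde p^{\alpha-1/2}F\big)+o(1).$$

Replacing $\tilde p$ by $(r/m)p_z$ multiplies both arguments by diagonal matrices that tend to the identity. This changes the cosine by $o(1)$. Both error terms are uniform in $\Pi$, $\alpha$ and $z$. Take $\eta$ small enough that their sum is at most $\epsilon$, and minimize over $z$. ∎

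The direction used in this proof stays inside the simplex. It asks whether $x_z$ occasionally takes one additional tag.

### 5.2 A Family of Sets

Let $Q$ be prime and let $s=Q^b$ with $b\ge1$. Put $G=\mathbb F_Q^{b-1}\times\mathbb F_Q$ and $G_0=\mathbb F_Q^{b-1}\times\{0\}$. Fix $E\subset\mathbb F_Q$ with density $\rho=|E|/Q\in(0,1)$. For $i=(i',i'')\in G$, define

$$S_i=\{(j',j'')\in G:\langle i',j'\rangle+i''+j''\in E\}.$$

Each $S_i$ has $\rho s$ elements, and each element of $G$ lies in $\rho s$ of these sets. Given $B>1$, let $A_i(j)=1$ for $j\in S_i$, and $A_i(j)=B$ otherwise.

Let $\xi_i$ be the unit vector in the direction of $\mathbf 1_{S_i}-\rho\mathbf 1$. For two distinct members of $G_0$, the defining linear forms are linearly independent, so the corresponding sets are independent events. Therefore

$$\{\xi_i\}_{i\in G_0}\text{ is orthonormal},\qquad\langle\xi_i,\mathbf 1_{S_i}\rangle=\sqrt{1-\rho}\,\|\mathbf 1_{S_i}\|.\tag{5}$$

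### 5.3 The Exact Loss at Low Dimension

In the first template, each context word has two tags. One carries the signal and the other determines the noise level. An efficient embedding must keep track of the pair.

*Proof of Theorem 3.1(b).* Let $0<\zeta<1$ and $s\ge1/\zeta$. Let $G'$ be a set of size $s'=\lceil\zeta s\rceil$. Index the template by $G\sqcup G'$, so that $r=s+s'$.

Put $\bar A=\rho+(1-\rho)B$. Set $T_0(j,i)=A_i(j)/(\bar Ar)$ for $i,j\in G$, and set all other entries to $1/r$. This matrix is doubly stochastic, with $\max T_0/\min T_0=B$.

Let $\mathcal C=G\times G'$. The word $(j,l)$ is emitted by $j$ with probability $1/s'$ and by $l$ with probability $1/s$. Take every $g_i=e_i$. The tasks are the pairs $z=(i,l)\in G_0\times G'$, with $\theta_z=(1-\zeta)e_i+\zeta e_l$ and marked index $l$. Then

$$y_z\propto\mathbf 1\otimes e_l,\qquad p_z(j,l')\propto(1-\zeta)A_i(j)/\bar A+\zeta+s'/s.$$

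Thus $p_z\propto w\otimes\mathbf 1$, where $w$ equals 1 on $S_i$ and some $B'\in(1,B)$ elsewhere. Since $s'/s\le2\zeta$, we have $B'\to B$ as $\zeta\to0$, uniformly in $s$.

Let $\gamma_*$ be the cosine of the angle between $w^{-1/2}$ and $w^{\alpha-1/2}$:

$$\gamma_*^2=\frac{\big(\rho+(1-\rho)B'^{\,\alpha-1}\big)^2}{\big(\rho+(1-\rho)/B'\big)\big(\rho+(1-\rho)B'^{\,2\alpha-1}\big)}.$$

At $B'=\kappa$ and $\rho=1/(1+\kappa^{1-\alpha})$, this equals $1/K(\kappa^\alpha)$, which is less than $1/L$. By continuity we can fix $Q$, $E$, $B<\kappa$, $\zeta$ and $\epsilon>0$, depending only on $\alpha,\kappa,L$, such that $\gamma_*+3\epsilon<L^{-1/2}$ for all $s\ge1/\zeta$.

Now fix a subspace $F$ and a task $z=(i,l)$. Put

$$\Xi_z=\xi_i\otimes e_l,\qquad\omega=w^{\alpha-1/2}\otimes\mathbf 1,$$

and let $\chi$ be the unit vector in the direction of $y_z/\sqrt{p_z}$. For $\phi\in F$, let $\bar\phi$ be its orthogonal projection onto the plane spanned by $\mathbf 1\otimes e_l$ and $\Xi_z$. This plane contains $\chi$. It is also spanned by the indicators of $S_i\times\{l\}$ and $(G\setminus S_i)\times\{l\}$, and $\omega$ is constant on each of these sets. Hence

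$$\langle\chi,\omega\phi\rangle=\langle\chi,\omega\bar\phi\rangle,\qquad\|\omega\bar\phi\|\le\|\omega\phi\|.$$

Write $\bar\phi=\phi_1+\phi_2$, with $\phi_1\propto\mathbf 1\otimes e_l$ and $\phi_2=\langle\phi,\Xi_z\rangle\Xi_z$. The entries of $\omega$ lie within a factor $\sqrt\kappa$ of each other, so

$$\|\omega\phi_2\|\le\sqrt\kappa\,\|P_F\Xi_z\|\,\|\omega\phi\|.$$

Also,

$$|\langle\chi,\omega\phi\rangle|\le\gamma_*\|\omega\phi_1\|+\|\omega\phi_2\|\le\gamma_*\|\omega\phi\|+2\|\omega\phi_2\|.$$

The vectors $\Xi_z$ are orthonormal by (5), so (1) yields

$$\gamma_\alpha(d)\le\gamma_*+2\sqrt{\kappa d/|\mathcal Z|}.$$

For large $m$, let $s$ be the largest power of $Q$ that is at most $m/4$. Then $2r\le m$ and $|\mathcal Z|\ge\zeta s^2/Q\ge\zeta m^2/(16Q^3)$. By Lemma 5.1, every embedding with $d\le\epsilon^2|\mathcal Z|/\kappa$ has loss at least $(\gamma_*+3\epsilon)^{-2}>L$. ∎

### 5.4 A Template with $k$ Tags per Word

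In the second template, each context word has one tag from each of $k\ge2$ groups, and the weights of these tags range over $R$ scales. The information for a task will concentrate on one choice of scales and one product of sets $S_i$.

Take $E=\{0\}$, so that $\rho=1/Q$. Let $R\ge1$ be an integer and let $\beta\ge2k$. We require either that $B=\beta^k$, or that $R=1$ and $B=\beta$. Index the template by $[k]\times G$, so that $r=ks$.

**Transitions.** Let $\nu=B^{-2(R-1)}/k$, and set

$$T_0\big((l',j),(l,i)\big)\propto\begin{cases}\nu+A_i(j)&\text{if }l'=l,\\ \nu&\text{otherwise.}\end{cases}$$

All row and column sums are equal, so one normalizing constant makes $T_0$ doubly stochastic. We have

$$\max T_0/\min T_0=1+kB^{2R-1}.\tag{6}$$

**Emissions.** Let $\mathcal A=\{0,\dots,R-1\}^{k-1}\times\{0\}$ and $\mathcal C=\mathcal A\times G^k$. For $c=(a,j_1,\dots,j_k)$, put $\mu(c)=\beta^{a_1+\dots+a_k}$. The nonzero entries in row $c$ are

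$$O_0\big(c,(l,j_l)\big)=\mu(c)B^{a_l}/C_l\qquad(l\in[k]),$$

where $C_l=s^{k-1}\sum_{a\in\mathcal A}\beta^{a_1+\dots+a_k}B^{a_l}$.

**Tasks.** A task has the form $z=(t,i_1,\dots,i_k)\in\mathcal A\times G^k$. We specify the set of tasks in each application. The vector $\theta_z$ puts weight $\vartheta_l\propto C_lB^{-t_l}$ on $(l,i_l)$. Since $C_k\le C_l\le B^{R-1}C_k$, these $k$ weights lie within a factor $B^{2(R-1)}$ of each other. So each $\vartheta_l\ge\nu$.

The marked index is $(k,i_k)$. Every vector $g_i$ is the indicator of $\{k\}\times G$, which gives $y_z\propto\mu$. Finally, let

$$U_z=\{t\}\times S_{i_1}\times\dots\times S_{i_k}.$$

**Lemma 5.2.** *For $\alpha\ge1/2$, every task $z$, and every subspace $F$,*

$$\cos\big(y_z/\sqrt{p_z},\ p_z^{\alpha-1/2}F\big)\le\cos\big(\mathbf 1_{U_z},\ \mu^{2\alpha-1}F\big)+2k\sqrt{Q^k/\beta}.$$

*Proof.* Write $U=U_z$ and $\Delta_l=a_l-t_l$, so that $\Delta_k=0$. Substituting the definitions gives $p_z\propto\mu^2W$, where

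$$W(c)=\beta^{-(\Delta_1+\dots+\Delta_k)}\sum_{l=1}^kB^{\Delta_l}\big(A_{i_l}(j_l)+\nu/\vartheta_l\big).$$

On $U$, the function $W$ has a constant value $W_U\le2k$. We claim that

$$W\ge\beta\ \text{ outside }U,\qquad\sum_{c\notin U}\frac1{W(c)}\le\frac{2ks^k}\beta.\tag{7}$$

If $R=1$ and $B=\beta$, this is immediate, because $|\mathcal C|=s^k$ and every word outside $U$ has some $A_{i_l}(j_l)=B$.

Suppose instead that $B=\beta^k$. Define the integer $H$ by $B^H=\max_lB^{\Delta_l}A_{i_l}(j_l)$, and let $n_l=H-\Delta_l\ge0$. Then

$$W(c)\ge\beta^{n_1+\dots+n_k}.$$

If all $n_l$ vanish, then $H=\Delta_k=0$. In that case $a=t$ and every $j_l\in S_{i_l}$, so $c\in U$. This proves the first part of (7).

The vector $(n_1,\dots,n_k)$ determines $a$, because $\Delta_l=n_k-n_l$. Summing over $(j_1,\dots,j_k)$ and over all nonzero vectors $(n_1,\dots,n_k)$ gives

$$\sum_{c\notin U}\frac1{W(c)}\le s^k\big((1-1/\beta)^{-k}-1\big)\le\frac{2ks^k}\beta,$$

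where the last step uses $\beta\ge2k$. This proves (7).

Now $y_z/\sqrt{p_z}$ is proportional to $\chi=W^{-1/2}$. Since $\|\chi\mathbf 1_U\|^2\ge(s/Q)^k/(2k)$, the bound (7) implies

$$\|\chi-\chi\mathbf 1_U\|\le2k\sqrt{Q^k/\beta}\,\|\chi\|.$$

Also $p_z^{\alpha-1/2}F=\omega F'$, where $\omega=W^{\alpha-1/2}$ and $F'=\mu^{2\alpha-1}F$. Because $\alpha\ge1/2$ and $W_U\le\beta$, the vector $\omega$ equals its minimum value throughout $U$. So for $\phi\in F'$,

$$|\langle\chi\mathbf 1_U,\omega\phi\rangle|\le(\min\omega)\,\|\chi\mathbf 1_U\|\cos(\mathbf 1_U,F')\,\|\phi\|\le\cos(\mathbf 1_U,F')\,\|\chi\|\,\|\omega\phi\|.$$

Bounding the contribution of $\chi-\chi\mathbf 1_U$ by Cauchy–Schwarz completes the proof. ∎

The subspace $\mu^{2\alpha-1}F$ is the same for all tasks, so we can apply (1) to it.

### 5.5 Bounded Ambiguity

*Proof of the lower bound in Theorem 3.2.* Fix a prime $Q\ge16kL$. Let $\beta=64k^2LQ^k$ and $B=\beta^k$. Use the tasks $\mathcal Z=\mathcal A\times G_0^k$, and define

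$$\Xi_z=e_t\otimes\xi_{i_1}\otimes\dots\otimes\xi_{i_k}.$$

By (5), these vectors are orthonormal, and the unit vector in the direction of $\mathbf 1_{U_z}$ has inner product $(1-1/Q)^{k/2}$ with $\Xi_z$. Its component orthogonal to $\Xi_z$ therefore has norm at most $\sqrt{k/Q}$. Lemma 5.2 and (1) give

$$\gamma_\alpha(d)\le\sqrt{d/|\mathcal Z|}+\sqrt{k/Q}+2k\sqrt{Q^k/\beta}.$$

If $d\le|\mathcal Z|/(16L)$, each term is at most $1/(4\sqrt L)$.

Let $s$ be the largest power of $Q$ that is at most $m/(2k)$. Let $R$ be the largest integer with $1+kB^{2R-1}<\kappa$. The numbers $Q$ and $B$ depend only on $k$ and $L$. So for large $m$ and $\kappa$,

$$|\mathcal Z|=R^{k-1}(s/Q)^k\ge\Big(\frac{\log\kappa}{4\log B}\Big)^{k-1}\Big(\frac m{2kQ^2}\Big)^k.$$

By (6), Lemma 5.1 applies. With $\epsilon=1/(5\sqrt L)$, it gives an A-HMM in which every embedding with $d\le|\mathcal Z|/(16L)$ has loss greater than $L$. ∎

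### 5.6 Unbounded Ambiguity

*Proof of Theorem 3.3.* Take $Q=s=2$, $R=1$, and $B=\beta=4k^24^k$. Use all $2^k$ tasks in $\mathcal A\times G^k$. The sets $U_z$ are now the distinct singletons of $\mathcal C$, so their indicators are orthonormal. Lemma 5.2 and (1) give

$$\gamma_\alpha(d)\le\sqrt{d/2^k}+2^{-k/2}.$$

By (6), we may apply Lemma 5.1 with $m=4k$, $\kappa=5k^34^k$ and $\epsilon=2^{-k/2}$. The resulting model has $n=3\cdot2^k+4k\le5\cdot2^k$ words, and $\kappa\le n^2(\log_2n)^3$. Every $d$-dimensional embedding has loss at least $2^k/(9d)\ge n/(45d)$. ∎

For square roots, this rate is tight when $d\le n$ exceeds a sufficiently large multiple of $m+\log n$. At $\alpha=1/2$, (2) gives $J/I\ge\cos^2(\dot p/\sqrt p,\operatorname{range}(\Pi))$. The vectors $\dot p/\sqrt p$ lie in $n$ subspaces of dimension less than $m$. A uniformly random $d$-dimensional subspace keeps at least a fraction $d/(2n)$ of the squared length of every vector in one such subspace, except with probability $e^{O(m)-\Omega(d)}$ (Baraniuk et al., 2008). A union bound gives loss at most $2n/d$. So in this range of $d$, no projection of square roots beats a random one by more than a constant factor on the model of Theorem 3.3.

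## 6 Related Work

### 6.1 Anchor Methods and Word Embeddings

Arora et al. (2013) use random projections in their anchor algorithm for topic models, and Cohen and Collins (2014) use CCA for latent-variable grammars. Stratos et al. (2016) compare these choices experimentally, and their comparison is the source of our question. Theorem 3.1 and Proposition 4.2 are consistent with the ranking they observe. Our lower bounds cover their **brown** construction. Our upper bound for square roots does not, because it uses different column weights.

Stratos et al. (2015) show that power transformations preserve the class structure of Brown models, and they motivate the square root by variance stabilization. Theorem 3.1 identifies a further benefit, which arises only when words are ambiguous. Greenacre (2009) studies the same family of powers in correspondence analysis. Levy and Goldberg (2014) connect logarithms of counts to skip-gram embeddings. Freyaldenhoven (2026) describes the topic geometry that embeddings of population co-occurrence ratios preserve.

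Arora et al. (2016) study a closely related inference problem: estimating the topic proportions of one document when the topics are known. They bound the error of linear estimators through a condition number, and then refine the estimate by maximum likelihood. Xie and Xu (2023) show that a likelihood step improves the per-vertex efficiency of spectral graph embeddings. These works analyze particular embeddings and estimators, whereas our lower bounds hold for every projection of a given dimension.

### 6.2 Efficiency and Approximate Sufficiency

The ideas behind Theorem 3.1(a) are classical. The quantity $J$ is the information in a set of moment conditions (Hansen, 1982). Kantorovich-type inequalities are the standard way to bound the inefficiency of incorrectly weighted least squares (Bloomfield and Watson, 1975). The case $\alpha=0$ reflects the known efficiency of minimum-divergence estimators for multinomials (Cressie and Read, 1984). The trace argument (1) is standard in lower bounds for linear approximation (Barron, 1993).

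Under regularity conditions, exactly sufficient statistics of bounded dimension exist only for exponential families (Koopman, 1936). Yamaguchi and Nozawa (2023) call a statistic almost sufficient if it keeps a fixed fraction of the Fisher information in every direction, and they characterize such statistics. Our loss is an asymptotic version of their criterion. Hayashi and Tan (2018) count the bits needed for approximate sufficiency when the encoder is unrestricted. Gribonval et al. (2021) give sketch sizes that suffice to control excess risk.

To our knowledge, the optimality statement in Theorem 3.1(b), the matching bounds of Theorem 3.2, and the example of Theorem 3.3 are new.

## 7 Conclusion

We have bounded the information that an A-HMM learner gives up when it projects next-word statistics. In the worst case, a better choice of projection cannot improve on CCA until the dimension reaches order $m^2$. Removing the loss for raw counts or square roots takes order $m^k\log^{k-1}\kappa$ dimensions when words have up to $k$ tags. Taking logarithms removes it with $m$ dimensions.

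Two questions remain open. For $0<\alpha<1/2$, Theorem 3.1 holds but Lemma 5.2 does not apply, and we do not know the dimension needed for general $k$. Also, the advantage of small powers is asymptotic, and logarithms behave poorly when most counts are zero. A finite-sample analysis could show how the best power depends on the frequency of a word.
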